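\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rem}{rem}

\title{The Price of Pure Fairness in\\ Differentially Private Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

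\begin{document}
\maketitle

\begin{abstract}
Tran, Dinh and Fioretto \cite{tran} showed that output perturbation spreads the cost of Differential Privacy (DP) over protected groups in proportion to the traces of their Hessians. This paper determines how much of that disparity an arbitrary private mechanism can remove. For smooth, strongly convex problems, it finds the optimal large-sample trade-off between excessive risk and excessive risk gap, with the exact constant, for each non-degenerate population and each $(\epsilon,\delta)$. The optimum is a maximum over the \emph{signed reweightings of the groups that keep the non-private model optimal}. With $d$ parameters and at most $d+1$ groups, no Hessian disparity is an obstacle: an explicit shift of output perturbation makes the gap exactly zero at vanishing cost. The threshold is sharp. In linear regression with $k\ge d+2$ groups of unequal input norms, the best mechanism retains a fraction $\sqrt{\mathsf B}$ of the trace gap, where $\mathsf B$ is a Beta variable with mean $1-d/(k-1)$. For groups with random covariances, pure fairness has a finite price up to about $d^2/4$ groups and an infinite price beyond.
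\end{abstract}

\section{Introduction}

Models trained on personal data are expected both to protect the people in the data and to treat them equitably. Differential Privacy \cite{dmns} meets the first demand by randomizing the model. The accuracy lost to this randomization, however, can fall more heavily on some groups than on others \cite{bagdasaryan}.

Tran, Dinh and Fioretto \cite{tran} measure this effect in empirical risk minimization (ERM) by the \emph{excessive risk gap}, which compares the loss that privacy adds for a group with the loss it adds overall. They call a zero gap \emph{pure fairness}. For output perturbation with noise variance $\sigma^2$, they approximate the gap of group $a$ by
\begin{equation}\label{eq:trace}
\tfrac12\sigma^2\,|\Tr(H_a)-\Tr(H)|,
\end{equation}
where $H_a$ and $H$ are the group and overall Hessians. They relate the traces to input norms and to distance from the decision boundary, and propose a penalty that equalizes them. \emph{Formula \eqref{eq:trace} describes one mechanism. It leaves open which part of the disparity, on a given population, is forced by privacy itself.}

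This paper answers that question in the large-sample limit. Its contributions are as follows.
\begin{enumerate}
\item It gives a shifted output perturbation with \emph{exactly} zero gap, under an explicit finite-sample condition on the group gradients. Random samples with $k\le d+1$ groups meet the condition, and the extra risk is of lower order (Theorem \ref{thm:shift} and Corollary \ref{cor:free}).
\item It proves a lower bound on the trade-off between risk and gap for all $(\epsilon,\delta)$-DP mechanisms, including those that know the population. A mechanism matches it with the same constant (Theorem \ref{thm:main}).
\item It computes the exact factor by which \eqref{eq:trace} can be improved in linear regression with unequal input norms, the setting of \cite[Corollary 1]{tran} (Theorem \ref{thm:beta}).
\item It locates a second threshold near $d^2/4$ groups (Theorem \ref{thm:quarter}), and shows that no Taylor expansion at the optimum determines the price of fairness (Example \ref{ex:taylor}).
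\end{enumerate}

\section{Related work}

Three lines of research bear on these results. The first studies the disparate impact of particular mechanisms. Besides \cite{tran}, it includes analyses and modifications of gradient clipping \cite{xu,esipova} and a study of DP-SGD on two-layer networks \cite{xuchen}; see \cite{sok} for a survey. Mangold et al.~\cite{mangold} prove that output perturbation and DP-SGD change classification fairness measures by $\tilde O(\sqrt d/n)$. Corrections for the unequal bias that noise causes in allocation rules are studied in \cite{decision}. These works do not bound what other learning mechanisms could achieve.

The second line proves that privacy and fairness can conflict for all mechanisms. Cummings et al.~\cite{cummings} treat exact fairness of classifiers under pure DP. Sanyal et al.~\cite{sanyal} treat minority accuracy on long-tailed distributions, and Fish et al.~\cite{fish} treat facility location. These bounds concern other fairness measures and specific families of instances. Private worst-group optimization \cite{worstgroup} controls the largest group loss, which differs from the loss added by privacy.

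The third line studies optimal private estimation without groups. Additive noise is exactly optimal for scalar queries in suitable senses \cite{grs,geng}, Gaussian noise is nearly optimal among unbiased mean estimators \cite{nikolov}, and instance optimality is developed in \cite{asi}. The reduction to additive noise below is in the spirit of \cite{geng} and of H\'ajek's convolution theorem \cite{hajek}. The proofs also borrow signed weights as multipliers for fairness constraints \cite{agarwal}, Lipschitz extensions for privacy \cite{knrs}, and a small singular value estimate from smoothed analysis \cite{sst}. The constant $1/4$ comes from conic geometry \cite{almt}, as it does in the Gaussian model of ellipsoid fitting \cite{bandeira}.

\section{Preliminaries}

Two datasets of size $n$ are \emph{adjacent} if they differ in one record. Throughout, $\epsilon>0$ and $\delta\in[0,1)$ are fixed.

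\begin{definition}[\cite{dmns,dworkroth}]
A mechanism $\cM$ is $(\epsilon,\delta)$-DP if $\Pr[\cM(D)\in S]\le e^\epsilon\Pr[\cM(D')\in S]+\delta$ for all adjacent $D,D'$ and all measurable $S$.
\end{definition}

The same inequality then holds for expectations of $[0,1]$-valued functions. Privacy parameters add under adaptive composition. The \emph{sensitivity} of a statistic is the largest Euclidean distance between its values on adjacent datasets. Adding Gaussian noise (if $\delta>0$), or noise with density proportional to $e^{-\|y\|/t}$, at a scale proportional to the sensitivity gives DP \cite{dworkroth,cms}.

Write $\sigma_j(A)$ for the $j$-th largest singular value of a matrix $A$. For a singular value decomposition $A=\sum_i\sigma_iu_iv_i^\top$ and $s>0$, define the truncated pseudoinverse
\[
f_s(A)=\sum_i\frac{\sigma_i}{\max(\sigma_i,s)^2}\,v_iu_i^\top .
\]
If every non-zero singular value is at least $s$, then $Af_s(A)$ is the orthogonal projector onto the column space of $A$.

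\section{Problem settings and goals}\label{sec:setting}

A record $z=(X,A,Y)\in\cZ$ has features, a group $A\in[k]$ with $k\ge2$, and a label. The loss $\ell(\theta,z)\ge0$ is convex and twice differentiable in $\theta\in\RR^d$, and includes any regularizer. Let $\cL(\theta;D)$ be its average over $D$, with minimizer $\theta^*=\theta^*(D)$. Let $D_a$ be the records of group $a$, and $\hat p_a=|D_a|/n$. Following \cite{tran}, a mechanism with output $\tilde\theta$ has excessive risks and gaps
\[
R_a=\EE\,\cL(\tilde\theta;D_a)-\cL(\theta^*;D_a),\qquad R=\sum_a\hat p_aR_a,\qquad \xi=(R_a-R)_{a\in[k]}.
\]
The expectation is over the mechanism only. The gap of \cite{tran} is $|\xi_a|$.

Let $G=G(D)$ be the $k\times d$ matrix whose rows are the group gradients $\nabla\cL(\theta^*;D_a)$. Since $\hat p^\top G=0$, its rank is at most $q=\min(d,k-1)$. Define the vector $B^D(u)\in\RR^k$ of first-order remainders by
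\[
B^D_a(u)=\cL(\theta^*+u;D_a)-\cL(\theta^*;D_a)-\ip{\nabla\cL(\theta^*;D_a)}{u}.
\]
With $U=\tilde\theta-\theta^*$, the group risks satisfy the exact identity
\begin{equation}\label{eq:split}
(R_a)_{a\in[k]}=G\,\EE U+\EE B^D(U).
\end{equation}

\paragraph{Population.} For the asymptotic results, $D_n$ consists of $n$ independent draws from a fixed distribution $P$ with group proportions $p_a>0$. Let $L_a(\theta)=\EE[\ell(\theta,z)\mid A=a]$, and let $\theta_0$ minimize $L=\sum_ap_aL_a$. Put $H_a=\nabla^2L_a(\theta_0)$, $H_w=\sum_aw_aH_a$ and $H=H_p$. Let $G_0$ have rows $\nabla L_a(\theta_0)$.

\begin{assumption}\label{asm}
(a) $\cZ$ is compact and is the support of $P$.
(b) $L$ is $\lambda$-strongly convex. The loss and its first two derivatives are jointly continuous, $\nabla^2\ell\preceq\beta I$, and $\nabla^2\ell$ is Lipschitz in $\theta$ uniformly in $z$.
(c) For each $a$, $\sup_\theta\|\nabla^2\cL(\theta;(D_n)_a)-\nabla^2L_a(\theta)\|\to0$ in probability.
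(d) Within each group, $\nabla\ell(\theta_0,z)$ has a non-singular covariance matrix.
\end{assumption}

Conditions (b) and (c) hold, with bounded data, for regularized logistic regression and for least squares with non-singular $\EE XX^\top$.

\paragraph{Fairness.} Fix any norm $N$ on $\RR^k$, such as $N(\xi)=\gamma\max_a|\xi_a|$. The goal is to determine
\[
\OPT_n(N)=\inf_{\cM\ (\epsilon,\delta)\text{-DP}}\ \EE_{D_n}\min\{1,\ R+N(\xi)\}.
\]
The mechanism must be private on all datasets, and it may depend on $P$. The cost is set to $1$ if a group is empty or there is no unique minimizer. The optimum is of order $n^{-2}$, so the cap serves only to discard degenerate samples. The quantity $\OPT_n(0)$ ignores fairness. When the limits exist, the \emph{price of pure fairness} is
\[
\lim_{\gamma\to\infty}\ \lim_{n\to\infty}\ \OPT_n(\gamma N)/\OPT_n(0).
\]
Mechanisms with expected gap $o(n^{-2})$ have expected risk at least this factor above the optimum, asymptotically. Appendix \ref{app} contains every proof.

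\section{Warm up: shifted output perturbation}

Output perturbation is unbiased, so the first term of \eqref{eq:split} vanishes and the second gives \eqref{eq:trace}. A small bias $b$ activates the first term. It moves the amounts $Gb$ between the groups, and it changes the overall risk only at second order.

Suppose in this section that $\lambda I\preceq\nabla^2\ell\preceq\beta I$, and that $\|\nabla\ell(\theta^*(D),z)\|\le\Lambda$ for all $D$ and $z$. Then $\theta^*$ has sensitivity at most $\Delta=2\Lambda/(n\lambda)$ \cite{cms}. Fix $\alpha,p_0\in(0,1]$. Let $\psi$ be any mean-zero noise whose addition makes every statistic of sensitivity $(1+\alpha)\Delta$ satisfy $(\epsilon,\delta)$-DP. Put
\[
\varrho^2=\EE\|\psi\|^2,\qquad s=\frac{8\sqrt k\,\beta\varrho}{\alpha p_0},\qquad C=I-\tfrac1k\one\one^\top .
\]
The mechanism releases $\theta^*+b+\psi$, where $b$ solves
\begin{equation}\label{eq:fixed}
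b=-f_s(CG)\,\EE_\psi B^D(b+\psi),\qquad\|b\|\le\varrho .
\end{equation}
In \eqref{eq:fixed}, group averages are taken with denominator $\max(|D_a|,np_0)$.

\begin{theorem}\label{thm:shift}
Assume $\varrho\le2\Lambda/\lambda$. On every dataset, \eqref{eq:fixed} has a unique solution, and fixed-point iteration converges to it geometrically. The mechanism is $(\epsilon,\delta)$-DP, and its excessive risk is at most $1+\alpha\beta/\lambda$ times that of $\theta^*+\psi$. Moreover,
\[
\xi=0\quad\text{on every dataset with }\ \min_a\hat p_a\ge p_0\ \text{ and }\ \sigma_{k-1}(CG)\ge s .
\]
\end{theorem}

The last condition asks that the group gradients be affinely independent with margin $s$. It does not compare the groups' Hessians. The margin is of order $1/(\alpha n)$, while sampling alone separates the gradients by about $n^{-1/2}$.

\begin{corollary}\label{cor:free}
Suppose also that Assumption \ref{asm} holds and $k\le d+1$. Take $p_0<\min_ap_a$, $\alpha=n^{-1/4}$ and either standard noise. Then the mechanism is purely fair on $D_n$ with probability tending to one, and its risk is $1+o(1)$ times that of ordinary output perturbation.
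\end{corollary}

The mechanism needs no knowledge of $P$ beyond $p_0$. Unlike the group-wise normalization of \cite{tran}, it does not use the protected attribute at prediction time.

\section{Arbitrary mechanisms: the exact trade-off}

With more than $d+1$ groups, a shift cannot reach every gap vector. Two ingredients describe what is then possible.

The first accounts for privacy. The influence of a record is $\iota(z)=-H^{-1}\nabla\ell(\theta_0,z)$. Replacing a record moves $n\theta^*$ by approximately an element of $\cI=\{\iota(z')-\iota(z):z,z'\in\cZ\}$. Call a distribution $\nu$ on $\RR^d$ \emph{admissible} if it has finite second moments and
\begin{equation}\label{eq:adm}
\nu(S)\le e^\epsilon\nu(S+v)+\delta\qquad\text{for all Borel $S$ and all }v\in\cI .
\end{equation}
For $A\succeq0$, let
\[
V(A)=\inf_{\nu\text{ admissible}}\ \tfrac12\int y^\top Ay\,d\nu(y).
\]
This is the trace term of \eqref{eq:trace}, optimized over the noise. The function $V$ is concave and homogeneous, and it is positive on positive definite matrices.

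The second ingredient accounts for fairness. Let
\[
\cU=\Big\{w\in\RR^k:\ \textstyle\sum_aw_a=1,\ \ip wx\le N(x)\text{ for all }x\perp p\Big\}.
\]
This set of group weights is a neighborhood of $p$ in the hyperplane $\sum_aw_a=1$. It grows with the penalty $N$, and its elements may have negative entries. Define
\[
\Phi(D)=\sup\Big\{V\Big(\sum_aw_a\nabla^2\cL(\theta^*;D_a)\Big):\ w\in\cU,\ \ \theta^*\text{ minimizes }\sum_aw_a\cL(\cdot\,;D_a)\text{ over }\RR^d\Big\},
\]
with $\Phi(D)=0$ when the set is empty or undefined.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, $n^2\OPT_n(0)\to V(H)$, and for every norm $N$,
\[
n^2\OPT_n(N)-\EE\,\Phi(D_n)\longrightarrow0 .
\]
\end{theorem}

The idea of the lower bound is that a fair mechanism has the same excessive risk under all weightings of the groups. If a weighting keeps $\theta^*$ optimal, the mechanism must therefore solve the reweighted ERM problem as well as it solves the original one. The theorem says that this is the only obstruction. Knowing $P$ does not help a mechanism evade it, because $\theta^*(D_n)$ fluctuates on the scale $n^{-1/2}$, far above the noise scale $1/n$.

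\begin{corollary}\label{cor:price}
Let Assumption \ref{asm} hold. If $k\le d+1$, the price of pure fairness is $1$. For any $k$, if $G_0$ has rank $q$, the price is
\[
\sup\Big\{\frac{V(H_w)}{V(H)}:\ \sum_aw_a=1,\ \ \theta_0\text{ minimizes }\sum_aw_aL_a\Big\}.
\]
\end{corollary}

\section{When is unfairness unavoidable?}

\paragraph{Input norms.} For the squared loss, \cite[Corollary 1]{tran} attributes the unfairness of output perturbation to unequal input norms. Consider $\ell=\frac12(Y-\ip\theta X)^2$ with bounded $X$ and $Y=\ip{\theta_0}X+\varepsilon$. Here $\varepsilon$ is bounded, non-constant, centered and independent of $(X,A)$. Let the groups differ in scale:
\[
\EE[XX^\top\mid A=a]=m_aH,\qquad m_a>0,\quad H\succ0,\quad\textstyle\sum_ap_am_a=1 .
\]
Output perturbation has $\xi=R\,(m-\one)$ to leading order, whatever the shape of its noise. Measure gaps in the weighted norm $N(\xi)=\gamma(\sum_ap_a\xi_a^2/m_a)^{1/2}$.

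\begin{theorem}\label{thm:beta}
In this model, if $k\ge d+2$, then
\[
n^2\OPT_n(N)\longrightarrow V(H)\Big(1+N(m-\one)\,\EE\sqrt{\mathsf B}\Big),\qquad \mathsf B\sim\mathrm{Beta}\Big(\frac{k-1-d}2,\frac d2\Big).
\]
In particular, every sequence of $(\epsilon,\delta)$-DP mechanisms with $\EE R=O(n^{-2})$ satisfies
\[
\liminf_n\ n^2\,\EE N(\xi)\ \ge\ \Big(1-\frac d{k-1}\Big)V(H)\,N(m-\one).
\]
\end{theorem}

The quantity $V(H)N(m-\one)/n^2$ is the gap of output perturbation with the best possible noise. It can be reduced by the factor $\EE\sqrt{\mathsf B}$ and no further, and this factor does not depend on $(\epsilon,\delta)$. \emph{Unequal input norms are harmless with $d+1$ groups and make the price of pure fairness infinite with $d+2$. For $k\gg d$, the trace formula is essentially a lower bound for all mechanisms.}

\paragraph{Input covariances.} When the Hessians are not proportional, the shape of the noise offers further freedom. Let $k\ge d+2$, and fix $p$ and a matrix $G_0$ of rank $d$ with $p^\top G_0=0$. Draw independent standard Gaussian elements $Z_1,\dots,Z_k$ of the space of symmetric $d\times d$ matrices with the Frobenius inner product. Put $H_a=I+\tau Z_a$, for any $\tau>0$ that makes all of them positive definite. These gradients and Hessians arise in least squares with group coefficients $\theta_0-H_a^{-1}(G_0)_a$ and independent $\pm1$ label noise.

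\begin{theorem}\label{thm:quarter}
Let $k_*=d+1+d(d+1)/4$ and $a_\eta=\sqrt{8\log(4/\eta)}$ for $\eta\in(0,1)$. With probability at least $1-\eta$ over the $Z_a$, the price of pure fairness in this least squares problem is finite if $k<k_*-a_\eta d$, and infinite if $k>k_*+a_\eta d$.
\end{theorem}

\paragraph{Behavior far from the optimum.} The condition on $w$ in Corollary \ref{cor:price} is global. As a result, derivatives at $\theta_0$, of any order, do not determine the price.

\begin{example}\label{ex:taylor}
Take $d=1$, three equally likely groups, a uniform label $Y\in\{\pm1\}$, and $\ell=L_A(\theta)+Y\theta$ up to an additive constant. Let $L_{1,2}=\theta^2/2\pm\theta$, and let $L_3=\theta^2$ on $[-1,1]$. Then $\theta_0=0$ and $H=4/3$. The weights that keep $\theta_0$ stationary are $w=(\frac{1-t}2,\frac{1-t}2,t)$, with $H_w=1+t$. If $L_3=\theta^2$ everywhere, every $t\ge0$ keeps $\theta_0$ optimal, and the price is infinite. Suppose instead that $L_3''$ decreases smoothly from $2$ to $1/2$ on $1\le|\theta|\le2$ and stays there. Then $\inf_{\theta\ne0}L_3(\theta)/\theta^2=1/4$, the largest feasible $t$ is $2$, and the price is $9/4$.
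\end{example}

\section{Mitigation solution}

The mechanism that attains Theorem \ref{thm:main} leaves the training objective unchanged. On all but an exponentially unlikely set of samples, it releases
\begin{equation}\label{eq:mech}
\tilde\theta=\theta^*+\underbrace{\tfrac1n\,\zeta}_{\text{shaped noise}}+\underbrace{\tfrac1{n^2}f_s(G)\,e}_{\text{shift}}+\underbrace{W-\EE W}_{\text{rare jump}},\qquad s=n^{-3/4}.
\end{equation}
Here $\zeta$ has a centered admissible law $\nu$, and $e\in\RR^k$ is a desired transfer between groups. The independent jump $W$ equals $u_i$ with probability $c_i/n^2$, for finitely many pairs $(c_i,u_i)$, and is zero otherwise. The tuple $(\nu,e,(c_i,u_i)_i)$ is called a \emph{plan}. It is chosen from a finite list, using a private estimate of the column space of $G$.

Each term of \eqref{eq:mech} contributes at order $n^{-2}$ to the group risks. The shift is free, and explains the threshold $d+1$. Shaping the noise explains the threshold $d^2/4$. Jumps explain the finite price in Example \ref{ex:taylor}. By the lower bound, no other device improves the leading term.

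\section{Limitations and conclusions}

This paper determined how far the Hessian trace disparity of \cite{tran} can be reduced on a given population, and at what cost in risk. The answer is governed by the signed reweightings of the groups that leave the non-private model optimal.

There are three main limitations. First, Theorem \ref{thm:main} is asymptotic, with $d,k,\epsilon,\delta$ fixed, and it needs smoothness and strong convexity. Only Theorem \ref{thm:shift} is a finite-sample result. Second, the mechanism \eqref{eq:mech} is tuned to $P$ and is not claimed to be efficient, and $V$ has no closed form in general. Third, the gap is the one defined in \cite{tran}: it is computed on the training sample and averaged over the mechanism. The shift does not remove the disparity of a single run. When $G_0=0$ it exploits sampling noise, so it promises nothing on new data. A zero gap with few groups should therefore be read with care, since a change much smaller than the noise can produce it.

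\appendix
\section{Missing proofs}\label{app}

\subsection{Shifted output perturbation}

\begin{lemma}\label{lem:f}
In operator norm, $\|f_s(A)\|\le1/s$ and $\|Af_s(A)\|\le1$. In Frobenius norm, $f_s$ is $s^{-2}$-Lipschitz and $A\mapsto Af_s(A)$ is $(3/s)$-Lipschitz.
\end{lemma}
\begin{proof}
The norm bounds are immediate. For symmetric matrices $M,M'$ with eigenpairs $(\mu_i,x_i)$ and $(\mu'_j,x'_j)$,
\[
\|\varphi(M)-\varphi(M')\|_F^2=\sum_{i,j}(\varphi(\mu_i)-\varphi(\mu_j'))^2\ip{x_i}{x'_j}^2\le\mathrm{Lip}(\varphi)^2\|M-M'\|_F^2 .
\]
Take $M=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. For $\varphi(t)=t/\max(|t|,s)^2$, the off-diagonal blocks of $\varphi(M)$ are $f_s(A)$ and its transpose. For $\varphi(t)=\min(t^2/s^2,1)$, the upper left block is $Af_s(A)$. These functions have Lipschitz constants $s^{-2}$ and $2/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
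Put $\eta=\sqrt k\beta\varrho/s=\alpha p_0/8$ and $Q(b)=\EE B^D(b+\psi)$. Since $\EE\psi=0$,
\[
Q_a(b)=\EE\cL(\theta+b+\psi;D_a)-\cL(\theta;D_a)-\ip{\nabla\cL(\theta;D_a)}b\quad\text{at }\theta=\theta^*.
\]
For $\|b\|\le\varrho$, smoothness shows that this expression lies in $[0,\beta\varrho^2]$, is $2\beta\varrho$-Lipschitz in $b$, and is $3\beta\varrho$-Lipschitz in $\theta$. So the map $\Gamma_D(b)=-f_s(CG)Q(b)$ has norm at most $\eta\varrho$ and is $2\eta$-Lipschitz on this ball. As $2\eta\le1/4$, it is a contraction, and its fixed point satisfies $\|b\|\le\eta\varrho$.

\emph{Privacy.} Replacing one record changes a group average of terms of norm at most $K$, taken with the modified denominator, by at most $2K/(np_0)$. For adjacent $D,D'$, first replace the record and then move $\theta^*$ by at most $\Delta$. Using $2\Lambda/n=\lambda\Delta$ and $\varrho\le n\Delta$,
\begin{align*}
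\|G-G'\|_F&\le\sqrt k\Big(\frac{2\Lambda}{np_0}+\beta\Delta\Big)\le\frac{2\sqrt k\beta\Delta}{p_0},\\
\|Q(b)-Q'(b)\|&\le\sqrt k\Big(\frac{2\beta\varrho^2}{np_0}+3\beta\varrho\Delta\Big)\le\frac{5\sqrt k\beta\varrho\Delta}{p_0}.
\end{align*}
Lemma \ref{lem:f} gives $\|\Gamma_D(b)-\Gamma_{D'}(b)\|\le(2\eta^2+5\eta)\Delta/p_0$. The two fixed points differ by at most this amount divided by $1-2\eta$, which is at most $7\eta\Delta/p_0\le\alpha\Delta$. Hence $\theta^*+b$ has sensitivity at most $(1+\alpha)\Delta$.

\emph{Risk.} The function $R(b)=\EE\cL(\theta^*+b+\psi;D)-\cL(\theta^*;D)$ is $2\beta\varrho$-Lipschitz on the ball, and $R(0)\ge\lambda\varrho^2/2$. Thus $R(b)\le(1+4\eta\beta/\lambda)R(0)$.

\emph{Fairness.} Under the stated conditions the denominators equal $|D_a|$, and the column space of $CG$ is $\one^\perp$. So $CGf_s(CG)=C$, and \eqref{eq:fixed} gives $C(Gb+Q(b))=0$. By \eqref{eq:split}, all $R_a$ are equal.
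\end{proof}

\subsection{Typical datasets}

From here on Assumption \ref{asm} holds, and constants may depend on everything except $n$. Let
\[
B_a(u)=L_a(\theta_0+u)-L_a(\theta_0)-\ip{\nabla L_a(\theta_0)}u,\qquad\rem(D)=\theta^*(D)-\tfrac1n\textstyle\sum_i\iota(z_i).
\]

\begin{lemma}\label{lem:typ}
\emph{(i)} For every $\tau>0$ there are sets $\cT_n$ of datasets with $\Pr[D_n\notin\cT_n]=e^{-\Omega(n)}$ and the following properties. On $\cT_n$, the minimizer is unique and $\hat p_a\ge p_a/2$. With respect to Hamming distance on $\cT_n$, $\rem$ is $(\tau/n)$-Lipschitz and $G$ is $O(1/n)$-Lipschitz.

\emph{(ii)} $\sup_{u\ne0}\|B^{D_n}(u)-B(u)\|/\|u\|^2\to0$ in probability.

\emph{(iii)} $n^{3/4}\sigma_q(G(D_n))\to\infty$ in probability.
\end{lemma}
\begin{proof}
(i) For small $t>0$, define $\cT_n$ by the conditions $\hat p_a\ge p_a/2$, $\|\nabla\cL(\theta_0;D)\|\le t$ and $\|\nabla^2\cL(\theta_0;D)-H\|\le t$. Hoeffding's inequality gives the probability bound. On the ball of radius $5t/\lambda$ about $\theta_0$ we have $\nabla^2\cL(\cdot\,;D)=H+O(t)\succeq\lambda I/2$. By convexity, the minimizer is unique and lies in this ball. If $D,D'\in\cT_n$ differ in $j$ records, then
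\[
0=(H+O(t))\big(\theta^*(D')-\theta^*(D)\big)+\tfrac1n\textstyle\sum_i\big[\nabla\ell(\theta^*(D),z'_i)-\nabla\ell(\theta^*(D),z_i)\big].
\]
Replacing $\theta^*(D)$ by $\theta_0$ in the sum costs $O(tj/n)$. Hence $\rem(D')-\rem(D)=O(tj/n)$, which gives the claim for small $t$. It also follows that $\theta^*$, and therefore $G$, changes by $O(j/n)$.

(ii) Write $B_a^D(u)=\int_0^1(1-x)\,u^\top\nabla^2\cL(\theta^*+xu;D_a)u\,dx$, and similarly for $B_a$. Apply Assumption \ref{asm}(c), the Lipschitz bound on Hessians, and $\theta^*\to\theta_0$.

(iii) By the central limit theorem, the vectors
\[
\sqrt n\,\big(\hat p_a\nabla\cL(\theta_0;D_a)-p_a\nabla L_a(\theta_0)\big)
\]
converge jointly to a centered Gaussian family $(g_a)$. Its covariance is non-singular, by Assumption \ref{asm}(d) and the law of total covariance. Expanding the optimality condition gives $\sqrt n(\theta^*-\theta_0)\Rightarrow-H^{-1}\sum_bg_b$, jointly with these vectors. Therefore the rows of $G$ satisfy
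\begin{equation}\label{eq:clt}
\sqrt n\,\big(\hat p_aG_a-p_a(G_0)_a\big)\Rightarrow g_a-p_aH_aH^{-1}\textstyle\sum_bg_b .
\end{equation}
The linear map on the right fixes every family with zero sum. So the first $k-1$ rows of the limit form a non-singular Gaussian, and so does its upper left $q\times q$ block $Z$.

For any fixed $q\times q$ matrix $M$, $\sigma_q(M+Z)$ is at least $q^{-1/2}$ times the smallest distance from a row to the span of the others. Conditioning on the other rows gives $\Pr[\sigma_q(M+Z)\le t]=O(t)$, uniformly in $M$. Singular values are $1$-Lipschitz, and they do not increase when rows are scaled by $\hat p_a$ or a submatrix is taken. A Skorokhod coupling in \eqref{eq:clt} now yields $\limsup_n\Pr[\sqrt n\,\sigma_q(G)\le t]=O(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Here $q=k-1$, $\varrho=O(1/n)$ and $s=O(n^{-3/4})$. Since $G=(I-\one\hat p^\top)CG$, we have $\sigma_q(CG)\ge\sigma_q(G)/(1+\sqrt k)$. Apply Lemma \ref{lem:typ}(iii) and Theorem \ref{thm:shift}. Scaling the noise by $1+\alpha$ changes $R(0)$ by $O(\alpha\beta\varrho^2)=o(R(0))$.
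\end{proof}

\subsection{The limit program}

Let $\Pi_n$ be the projector onto the column space of $G(D_n)$. By compactness, it suffices to prove Theorem \ref{thm:main} along subsequences on which $\Pi_n$ converges in law. Fix one. Call the limit $\Pi$ and its range $\cE$. Then $\cE\subseteq p^\perp$ and $\dim\cE=q$ almost surely. Define
\[
J(r)=\ip pr+N(r-\ip pr\one),\qquad h(y)=\big(\tfrac12y^\top H_ay\big)_a,\qquad T(\nu)=\int h\,d\nu .
\]
The function $J$ is sublinear, and $\cU=\{w:\ip w\cdot\le J\}$. So $\cU$ is compact and convex, and $J(r)=\max_{w\in\cU}\ip wr$. Let $\cK\subseteq\RR^k_+$ be the closed convex cone generated by the vectors $B(u)$. It contains $h(y)=\lim_nn^2B(y/n)$. Put
\[
\val(\cE)=\inf\{J(T(\nu)+\kappa+e):\ \nu\text{ admissible},\ \kappa\in\cK,\ e\in\cE\}.
\]
The proof shows that both $\EE\Phi(D_n)$ and $n^2\OPT_n(N)$ converge to $\EE\val(\cE)$.

Admissible laws exist, since the density proportional to $e^{-\|y\|/t}$ is admissible for large $t$. They form a convex set. As an infimum of linear functions, $V$ is concave and upper semicontinuous, and hence continuous on positive definite matrices. It is positive there. Indeed, take $0\ne v\in\cI$ and let $S$ be the open ball of radius $\|v\|/2$ about the origin. Then \eqref{eq:adm} gives $\nu(S^c)\ge(1-\delta)/(1+e^\epsilon)$.

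\begin{lemma}\label{lem:dual}
We have $\EE\Phi(D_n)\to\EE\val(\cE)$, and
\begin{equation}\label{eq:dual}
\val(\cE)=\max\{V(H_w):\ w\in\cU,\ w\perp\cE,\ \ip w{B(u)}\ge0\text{ for all }u\}.
\end{equation}
\end{lemma}
\begin{proof}
Sion's minimax theorem exchanges the infimum defining $\val$ with the maximum over the compact set $\cU$. For fixed $w$, the infimum of $\ip w{T(\nu)+\kappa+e}$ is $V(H_w)$ if $w$ meets the constraints in \eqref{eq:dual}, and $-\infty$ otherwise. This proves \eqref{eq:dual}.

The function $\Phi$ is bounded. By the extended continuous mapping theorem, it suffices to show $\Phi(D_n)\to\val(\cE)$ for deterministic sequences along which $\hat p\to p$, $\Pi_n\to\Pi$ and the supremum in Lemma \ref{lem:typ}(ii) vanishes. The group Hessians at $\theta^*$ then converge to $H_a$. A weight $w\in\cU$ is feasible for $\Phi(D_n)$ exactly when $\Pi_nw=0$ and $\ip w{B^{D_n}(\cdot)}\ge0$. Limit points of feasible weights are feasible in \eqref{eq:dual}. Upper semicontinuity of $V$ gives $\limsup\Phi(D_n)\le\val(\cE)$.

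Conversely, let $w$ attain \eqref{eq:dual}, and put $w'=(1-\eta)w+\eta p$ with $0<\eta<1$. Then $w'$ lies in the relative interior of $\cU$, $w'\perp\cE$, and $\ip{w'}{B(u)}\ge\eta\lambda\|u\|^2/2$. Rescale $(I-\Pi_n)w'$ to have sum one. The resulting weights tend to $w'$, so they are feasible for $\Phi(D_n)$ for large $n$. Since $H_{w'}\succ0$, we obtain $\liminf\Phi(D_n)\ge V(H_{w'})\ge(1-\eta)\val(\cE)$. Let $\eta\to0$.
\end{proof}

\subsection{The lower bound}

Let $\cM_n$ be arbitrary $(\epsilon,\delta)$-DP mechanisms, and let $\zeta_n=n(\cM_n(D_n)-\theta^*(D_n))$. Quantities that are undefined on an event of vanishing probability are set to zero there.

\begin{lemma}\label{lem:limit}
If $(\Pi_n,\zeta_n)\Rightarrow(\Pi,\zeta)$, then the conditional law $\nu_\Pi$ of $\zeta$ given $\Pi$ satisfies \eqref{eq:adm} almost surely.
\end{lemma}
\begin{proof}
Fix $z\ne z'$, $v=\iota(z')-\iota(z)$ and $\tau>0$. Choose disjoint neighborhoods $O\ni z$ and $O'\ni z'$ on which $\iota$ stays within $\tau$ of $\iota(z)$ and $\iota(z')$, respectively. Both have positive probability. Form $D_n'$ from $D_n$ by replacing a uniformly chosen record in $O$, if there is one, by a draw from $P(\cdot\mid O')$.

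Apart from the exponentially unlikely event that there is none, $D_n'$ has density
\[
\frac{P(O)\,\#\{i:z'_i\in O'\}}{P(O')\,(1+\#\{i:z'_i\in O\})}
\]
with respect to $P^n$. This tends to one in probability. By Scheff\'e's lemma, the total variation distance between the laws of $D_n'$ and $D_n$ vanishes. Lemmas \ref{lem:f} and \ref{lem:typ}, with $s=n^{-3/4}$, therefore give with probability tending to one
\[
\|n(\theta^*(D_n')-\theta^*(D_n))-v\|\le3\tau,\qquad\|\Pi_n'-\Pi_n\|=O(n^{-1/4}),
\]
where $\Pi'_n$ is the projector for $D'_n$.

Let $g$ and $\varphi$ be Lipschitz functions with values in $[0,1]$. Conditionally on $(D_n,D_n')$, apply DP to the test $\theta\mapsto g(n(\theta-\theta^*(D_n)))$. Multiply by $\varphi(\Pi_n)$ and take expectations. Letting $n\to\infty$ and then $\tau\to0$ gives
\[
\EE\varphi(\Pi)g(\zeta)\le e^\epsilon\,\EE\varphi(\Pi)g(\zeta+v)+\delta\,\EE\varphi(\Pi).
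\]
As $\varphi$ is arbitrary, $\int g\,d\nu_\Pi\le e^\epsilon\int g(\cdot+v)\,d\nu_\Pi+\delta$ almost surely. This holds simultaneously for countable dense sets of $v\in\cI$ and of compactly supported $g$. It extends to all such $v$ and $g$ by continuity, and to Borel sets by regularity. Finally, $\cI=-\cI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
Pass to a subsequence on which $n^2$ times the expected cost of $\cM_n$ converges to its lower limit $c$, which we may assume finite. Put
\[
r_n=n^2(R_a)_a,\qquad b_n=\EE[n^2B^{D_n}(\zeta_n/n)\mid D_n].
\]
Markov's inequality shows that $n^2R$ and $n^2\xi$ are tight, and hence so is $r_n$. By strong convexity and Lemma \ref{lem:typ}(ii), with probability tending to one,
\[
n^2R=\ip{\hat p}{b_n}\ge\tfrac\lambda4\,\EE[\|\zeta_n\|^2\mid D_n].
\]
So this conditional second moment, $b_n$ and $\zeta_n$ are all tight. By \eqref{eq:split}, $(I-\Pi_n)(r_n-b_n)=0$ with probability tending to one.

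Let $\chi_j:\RR^d\to[0,1]$ be continuous compactly supported functions increasing to $1$. Put $t_{n,j}=\EE[\chi_j(\zeta_n)h(\zeta_n)\mid D_n]$, which is bounded for each $j$. The convergence $n^2B(y/n)\to h(y)$ is uniform on compact sets. Together with Lemma \ref{lem:typ}(ii), this gives
\[
b_n-t_{n,j}=\EE\big[(1-\chi_j(\zeta_n))\,n^2B(\zeta_n/n)\mid D_n\big]+o_P(1).
\]
The conditional expectation on the right lies in $\cK$.

Pass to a further subsequence on which $(\Pi_n,\zeta_n,r_n,b_n,(t_{n,j})_j)$ converges in law to $(\Pi,\zeta,r,b,(t_j)_j)$. Almost surely,
\[
r-b\in\cE,\qquad b-t_j\in\cK\ \text{ for all }j,
\]
and Fatou's lemma gives $c\ge\EE J(r)$. Since $b\ge0$ and $\ip pb=\ip pr$, both $r$ and $b$ are integrable.

For bounded continuous $\varphi$ we have $\EE\varphi(\Pi_n)t_{n,j}=\EE\varphi(\Pi_n)\chi_j(\zeta_n)h(\zeta_n)$. In the limit, $\EE[t_j\mid\Pi]=\int\chi_jh\,d\nu_\Pi$. Let $j\to\infty$ and use $t_j\le b$. This shows that $\nu_\Pi$ has finite second moments and that $\EE[b\mid\Pi]-T(\nu_\Pi)\in\cK$. Consequently
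\[
\EE[r\mid\Pi]\in T(\nu_\Pi)+\cK+\cE ,
\]
and $\nu_\Pi$ is admissible by Lemma \ref{lem:limit}. Jensen's inequality gives $c\ge\EE J(\EE[r\mid\Pi])\ge\EE\val(\cE)$.

For $\OPT_n(0)$, omit $r_n$ from the argument. It then gives $c\ge\EE\ip pb\ge\EE\ip p{T(\nu_\Pi)}\ge V(H)$.
\end{proof}

\subsection{The matching mechanism}

Call an admissible $\nu$ \emph{strict} if, for some $\epsilon_1\in(0,\epsilon)$ and $\tau>0$, it satisfies \eqref{eq:adm} with $\epsilon_1$ in place of $\epsilon$ for all $v$ within distance $\tau$ of $\cI$.

\begin{lemma}\label{lem:strict}
For every centered admissible $\nu$ there are centered strict laws $\nu'$ with $T(\nu')$ arbitrarily close to $T(\nu)$.
\end{lemma}
\begin{proof}
Let $\omega_t$ have density proportional to $e^{-\|y\|/t}$. Fix $t_1\ge2(1+\max_{v\in\cI}\|v\|)/\epsilon$. For $t_0\le t_1$ and $\mu\in(0,1)$, put $\nu'=\nu*((1-\mu)\omega_{t_0}+\mu\omega_{t_1})$. Then $T(\nu')\to T(\nu)$ as $t_0,\mu\to0$. Also $\omega_{t_1}\ge c\,\omega_{t_0}$ with $c=(t_0/t_1)^d$.

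Let $v$ be within $\tau\le1$ of $\cI$. Put $x=\nu*\omega_{t_0}(S+v)$ and $y=\nu*\omega_{t_1}(S+v)$, so that $y\ge cx$. Convolution preserves \eqref{eq:adm}, and the log-density of $\omega_t$ is $(1/t)$-Lipschitz. Hence
\[
\nu'(S)\le(1-\mu)e^{\epsilon+\tau/t_0}x+\mu e^{\epsilon/2}y+\delta .
\]
This is at most $e^{\epsilon_1}\nu'(S+v)+\delta$ once $e^{\epsilon+\tau/t_0}-e^{\epsilon_1}\le\mu c\,(e^{\epsilon_1}-e^{\epsilon/2})$. That holds for $\epsilon_1$ close to $\epsilon$ and $\tau$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
Centering an admissible law with mean $y$ preserves admissibility and subtracts $h(y)\in\cK$ from $T(\nu)$. By this and Lemma \ref{lem:strict}, $\val(\cE)$ is the infimum of
\[
F(\Pi)=J\Big(T(\nu)+\sum_ic_iB(u_i)+\Pi e\Big)
\]
over plans with $\nu$ centered and strict, $c_i\ge0$ and $e\in\RR^k$. Each $F$ is a Lipschitz function on $k\times k$ matrices. It depends continuously on two vectors in $\RR^k$, so countably many plans give the same infimum for all $\Pi$. Fix $\eta>0$. By monotone convergence, finitely many plans satisfy
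\[
\EE\min_jF_j(\Pi)\le\EE\val(\cE)+\eta .
\]
Let $\epsilon_1$ and $\tau$ witness strictness for all of them.

Extend $\rem$ and $G$ from $\cT_n$ to all datasets, coordinate by coordinate. For a $K$-Lipschitz coordinate $x$, use $D\mapsto\inf_{D'\in\cT_n}(x(D')+K\,\mathrm{dist}(D,D'))$, where $\mathrm{dist}$ is Hamming distance. By Lemma \ref{lem:typ}(i), $\cT_n$ can be chosen so that the extensions have sensitivities at most $\tau/(2n)$ and $O(1/n)$. Put $s=n^{-3/4}$. The mechanism has two steps.
\begin{enumerate}
\item Release $Gf_s(G)$ by the Laplace mechanism with budget $\epsilon-\epsilon_1$. Select the plan whose $F_j$ is smallest at the released matrix.
\item Output \eqref{eq:mech} for this plan, with $\frac1n\sum_i\iota(z_i)+\rem(D)$ in place of $\theta^*$.
\end{enumerate}

\emph{Privacy.} Fix the plan, and multiply the data-dependent part of the output by $n$. Between adjacent datasets it changes by an element of $\cI$ plus an error. By Lemma \ref{lem:f}, the error has norm at most $\tau/2+O(n^{-2}s^{-2})$, which is at most $\tau$ for large $n$. So the second step is $(\epsilon_1,\delta)$-DP, and the mechanism is $(\epsilon,\delta)$-DP on all datasets.

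\emph{Cost.} Let $D_n\in\cT_n$ and fix the plan. Then $U=\zeta/n+W+O(n^{-5/4})$ and $n^2G\,\EE U=Gf_s(G)e$. Also $n^2\EE\|U\|^2=O(1)$, so $n^2(R_a)_a$ is uniformly bounded on $\cT_n$. By \eqref{eq:split}, Lemma \ref{lem:typ}(ii) and dominated convergence,
\[
n^2(R_a)_a=T(\nu)+\sum_ic_iB(u_i)+Gf_s(G)e+o_P(1).
\]
By Lemma \ref{lem:typ}(iii), $Gf_s(G)=\Pi_n$ with probability tending to one. The noise in the first step has scale $O(n^{-1/4})$. The risk vector of the whole mechanism is the average over the selected plan, and $J$ is convex. Hence
\[
n^2(R+N(\xi))\le\min_jF_j(\Pi_n)+o_P(1),
\]
and the left side is bounded on $\cT_n$. Datasets outside $\cT_n$ contribute at most $n^2e^{-\Omega(n)}$ to the rescaled expected cost. Therefore $\limsup n^2\OPT_n(N)\le\EE\val(\cE)+\eta$. Let $\eta\to0$, and combine with the lower bound and Lemma \ref{lem:dual}.

For $\OPT_n(0)$, use a single plan with no shift, no jump, and $\ip p{T(\nu)}\le V(H)+\eta$.
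\end{proof}

\subsection{Consequences}

By the preceding proofs, $n^2\OPT_n(N)\to\EE\val(\cE)$ whenever $\Pi_n$ converges in law.

\begin{proof}[Proof of Corollary \ref{cor:price}]
If $k\le d+1$, then $\cE=p^\perp$, and $p$ is the only feasible weight in \eqref{eq:dual}. If $G_0$ has rank $q$, then $G\to G_0$ shows that $\cE$ is the column space of $G_0$. The conditions $w\perp\cE$ and $\ip w{B(\cdot)}\ge0$ then say that $\theta_0$ minimizes $\sum_aw_aL_a$. For the norm $\gamma N$, the set $\cU$ increases to the whole hyperplane $\sum_aw_a=1$ as $\gamma\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
Assumption \ref{asm} holds, $G_0=0$ and $H_a=m_aH$. The vectors $T(\nu)+\kappa$ are multiples $tm$, and the infimum of the possible $t$ is $V(H)$. For $e\in\cE$ we have $J(tm+e)=t+N(t(m-\one)+e)$. Hence
\[
\val(\cE)=V(H)\Big(1+\min_{e\in\cE}N(m-\one+e)\Big).
\]
In \eqref{eq:clt}, $g_a=\sqrt{p_am_a\mathrm{Var}(\varepsilon)}\,H^{1/2}x_a$ with independent standard Gaussian vectors $x_a$. So $\sqrt nG$ converges in law to the matrix with rows $g_a/p_a-m_a\sum_bg_b$. Remove the common factor $\sqrt{\mathrm{Var}(\varepsilon)}H^{1/2}$, which does not affect the column space. Then scale row $a$ by $\sqrt{p_a/m_a}$, which turns $N/\gamma$ into the Euclidean norm. The rows become
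\[
x_a-\sqrt{p_am_a}\,\textstyle\sum_b\sqrt{p_bm_b}\,x_b .
\]
The $d$ columns are now independent standard Gaussians in the hyperplane orthogonal to the unit vector $(\sqrt{p_am_a})_a$. This hyperplane is the image of $p^\perp$. The limit matrix has rank $d$ almost surely, so $\Pi_n$ converges in law. Thus $\cE$ is a uniformly random $d$-dimensional subspace of the $(k-1)$-dimensional Euclidean space $(p^\perp,N)$. The squared distance from a fixed unit vector to such a subspace has the law of $\mathsf B$. Since $m-\one\in p^\perp$, the limit follows.

For the last claim, apply the limit to the norm $tN$, divide by $t$, and let $t\to\infty$. Then use $\EE\sqrt{\mathsf B}\ge\EE\mathsf B=1-d/(k-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quarter}]
The losses are quadratic, so the weights in Corollary \ref{cor:price} form the closed convex set
\[
\{p+x:\ x\in S_0,\ H+H_x\succeq0\},\qquad S_0=\{x:\one^\top x=0,\ G_0^\top x=0\}.
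\]
Since $\one$ is not in the column space of $G_0$, the space $S_0$ has dimension $j=k-1-d$. On it, $H_x=\tau\sum_ax_aZ_a$. So $S=\{H_x:x\in S_0\}$ is a uniformly random subspace of the symmetric matrices, of dimension $\min(j,M)$, where $M=d(d+1)/2\le d^2$.

Suppose $j\le M$ and $S$ contains no non-zero positive semidefinite matrix. Then the set of weights has no recession direction. It is bounded, and the price is finite. If instead $S$ contains some $H_x\succ0$, then $V(H+tH_x)\ge tV(H_x)\to\infty$, and the price is infinite. This covers $j\ge M$.

For a closed convex cone $\mathcal C\subseteq\RR^M$, let $\mathrm{sd}(\mathcal C)$ be the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal C$. Theorem I of \cite{almt} bounds the probability that a uniform $j$-dimensional subspace meets $\mathcal C\setminus\{0\}$. It is at most $\eta$ if $j+\mathrm{sd}(\mathcal C)\le M-a_\eta\sqrt M$, and at least $1-\eta$ if $j+\mathrm{sd}(\mathcal C)\ge M+a_\eta\sqrt M$.

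The semidefinite cone is self-dual, so it has $\mathrm{sd}=M/2$. This proves the first claim. For the second, use the cones $\{A:A\succeq t\Tr(A)I\}$ with $0<t<1/d$. Their non-zero elements are positive definite, and their $\mathrm{sd}$ increases to $M/2$ as $t\downarrow0$ by monotone convergence.
\end{proof}

\end{document}
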